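\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\eps}{\varepsilon}
\newcommand{\cco}{\overline{\operatorname{co}}\,}
\newcommand{\BA}[1]{(\mathrm{BA}_{#1})}

\begin{document}

\begin{center}
{\large\bf Best Approximate Solutions for Generalized Nash Games without Compactness: Reflexivity, Superreflexivity and the Constant One Half}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
Existence theorems for generalized Nash games with non-self constraint maps usually require these maps to have relatively compact range. In this article, we study how far this requirement can be weakened. We consider games with arbitrary closed convex strategy sets whose best responses reduce the Hausdorff measure of noncompactness by a factor $k$. For the usual norm of $L_r$, $r\neq2$, no $k>0$ guarantees a best approximate solution. Nevertheless, for each $k<1/2$, every separable reflexive space has an equivalent norm for which all such games, with any number of players, have one. Some $k>1/2$ can be reached if and only if the space is superreflexive. Neither reflexivity nor separability can be dropped. We also determine the critical constant of a prescribed Kadec--Klee norm, and we extend Ky Fan's best approximation theorem and the existence theorem for quasi-optimization problems to this setting.

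\section{Introduction}

In the generalized Nash equilibrium problem (GNEP) of Debreu \cite{debreu}, the choices open to a player depend on what the rivals do. In models of electricity markets, the resulting feasible sets may lie outside the players' strategy sets, and then there need not be any equilibrium. For this reason Aussel, Sultana and Vetrivel \cite{asv} introduced projected solutions, in which optimal responses are sent back to nearest points of the strategy sets. Their existence has since been studied by Bueno and Cotrina \cite{bueno}, Calder\'on and Cotrina \cite{calderon} and others.

Let $I$ be any set of players. Player $i$ has a strategy set $X_i$ in a space $Y_i$, a constraint map $F_i:X_{-i}\to2^{Y_i}$ and a payoff $\varphi_i$, where $X_{-i}=\prod_{l\ne i}X_l$. Sultana and Valecha \cite{sv} call a profile a \emph{best approximate solution} if each of its coordinates is a point of $X_i$ nearest to a best response of player $i$. They proved an existence theorem for approximatively compact convex strategy sets, which has the following consequence.

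\begin{theorem}\cite[Corollary 4.3]{sv}\label{old}
For each $i\in I$, let $X_i$ be a non-empty closed convex set in a uniformly convex Banach space $Y_i$. A best approximate solution exists provided that, for each $i$,
\begin{itemize}
\item[(a)] $\varphi_i$ is upper semi-continuous, quasi-concave in the player's own variable, and feasible path transfer lower semi-continuous with respect to $F_i$;
\item[(b)] $F_i$ is upper semi-continuous with non-empty closed convex values;
\item[(c)] $F_i(X_{-i})$ is relatively compact.
\end{itemize}
\end{theorem}

In infinite dimensions, (c) is a severe restriction. It excludes a response as simple as $y_1=y_0+kx_2$ with $x_2$ ranging over a ball, however small $k>0$ is. Bianchi, Miglierina and Ramazannejad \cite{bmr} identify norm compactness as the drawback of the fixed point approach to projected solutions. They replace it by weak continuity hypotheses together with asymptotic regularity of an iteration, and their result for contractions \cite[Proposition 3.9]{bmr} assumes that the metric projection is nonexpansive.

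For self maps, the classical substitute for compactness is Darbo's condition \cite{darbo} that the map reduce a measure of noncompactness by a factor $k<1$. For non-self maps, the one-player problem is Ky Fan's best approximation theorem \cite{fan}. Lin \cite{lin} extended it to condensing maps on balls of Banach spaces and on closed convex subsets of Hilbert spaces; see also \cite{singh,linyen}. These proofs use a nearest point map which does not increase noncompactness. We are not aware of a corresponding theorem for arbitrary closed convex sets in general reflexive, or even uniformly convex, spaces.

We show that no such theorem holds for the usual norm of $L_r$, $r\ne2$, even for contractions with arbitrarily small constant. However, the norm which measures the approximation is part of the solution concept, and we may ask whether it can be chosen well. Our main result, Theorem \ref{main}, answers this for every separable Banach space. In a non-reflexive space no equivalent norm works, even for $k=0$. In a reflexive space every $k<1/2$ can be reached, by one norm which serves for all closed convex strategy sets and all sets of players. The constant $1/2$ can be exceeded exactly when the space is superreflexive.

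The norms we construct satisfy Kalton's property (M) \cite{kalton} up to a factor close to $1$. Property (M) itself cannot be obtained by renorming $L_r$, $r\neq2$ \cite{kalton}. The closest renorming result known to us is van Dulst's theorem \cite{dulst} that every separable space can be given Opial's property.

Section \ref{s2} defines the class of games and gives the example in $L_r$. Section \ref{s3} collects notation and known results. The main theorem is proved in Sections \ref{s41}--\ref{s43}. Section \ref{s44} treats prescribed norms and non-separable spaces, and Section \ref{s45} treats quasi-optimization problems.

\section{Concept of Set-Contractive Games}\label{s2}

Let $(Y,p)$ be a real Banach space. For $U\subseteq Y$, let $Pr_U(y)$ be the set of points of $U$ nearest to $y$ in the norm $p$. Throughout, the strategy sets $X_i\subseteq Y$ are non-empty, closed and convex, and $X=\prod_iX_i$ has the product topology. Given $F_i:X_{-i}\to2^Y$ and $\varphi_i:X_{-i}\times Y\to\mathbb R$, let $M_i(x_{-i})$ be the set of maximizers of $\varphi_i(x_{-i},\cdot)$ on $F_i(x_{-i})$. Put $M(x)=\prod_iM_i(x_{-i})$ and $Pr(y)=\prod_iPr_{X_i}(y_i)$.

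\begin{definition}\cite{sv}
A profile $x\in X$ is a \emph{best approximate solution} if $x\in Pr(y)$ for some $y\in M(x)$.
\end{definition}

The Hausdorff measure of noncompactness $\chi(B)$ of $B\subseteq Y$ is the infimum of the numbers $t$ such that finitely many $p$-balls of radius $t$, with centres in $Y$, cover $B$. It is infinite if $B$ is unbounded. For $A\subseteq Y^I$ we put $\chi(A)=\sup_i\chi(\pi_iA)$, where $\pi_i$ is the coordinate projection.

\begin{definition}\label{kset}
Let $k\ge0$. The game is \emph{$k$-set-contractive} if
\begin{itemize}
\item[(a)] each $M_i$ is upper semi-continuous with non-empty compact convex values;
\item[(b)] $\chi(M(X))<\infty$, and $\chi(M(A))\le k\chi(A)$ whenever $A\subseteq X$ and $\chi(A)<\infty$.
\end{itemize}
The norm $p$ has property $\BA{k}$ if every $k$-set-contractive game in $(Y,p)$, with any set of players, has a best approximate solution.
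\end{definition}

Both nearest points and $\chi$ refer to $p$. Clearly $\BA{k}$ implies $\BA{k'}$ for $k'<k$.

\begin{remark}\label{tz}
Recall from \cite{tian} that $\varphi_i$ is feasible path transfer lower semi-continuous if, given $y\in F_i(x)$ and $\eta>0$, every $x'$ near $x$ admits $y'\in F_i(x')$ with $\varphi_i(x',y')>\varphi_i(x,y)-\eta$. Assume (a) and (b) of Theorem \ref{old}. In place of (c), assume that $F=\prod_iF_i$ satisfies the inequalities in Definition \ref{kset}(b). Then each $F_i$ has compact values. By the maximum theorem \cite[Theorem 1]{tian}, $M_i$ is upper semi-continuous with non-empty compact values, and these are convex by quasi-concavity. So the game is $k$-set-contractive. Condition (c) falls under the case $k=0$.
\end{remark}

\begin{example}\label{Lr}
Let $Y=L_r([0,1]^2)$ with its usual norm, where $1<r<\infty$, $r\ne2$, and let $k>0$. We construct a two-player game with bounded strategy sets and $k$-Lipschitz best responses which has no best approximate solution. Such a game is $2k$-set-contractive, so this norm fails $\BA{k}$ for every $k>0$.

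Let $D=\{\xi\in L_r[0,1]:0\le\xi\le1,\ \int\xi=1/2\}$, and let $T:D\to D$ be Alspach's map \cite{alspach},
\[
T\xi(t)=\begin{cases}\min\{2\xi(2t),1\},&t\le1/2,\\ \max\{2\xi(2t-1)-1,0\},&t>1/2.\end{cases}
\]
It is $2$-Lipschitz in $L_r$. The measure of $\{0<T\xi<1\}$ is at most half that of $\{0<\xi<1\}$. A fixed point of $T^2$ would therefore be an indicator function invariant under the ergodic map $t\mapsto4t\bmod1$. Since $\int\xi=1/2$, there is none.

Let $r'$ be the conjugate exponent. Truncating a symmetrically distributed function in $L_2\setminus L_{\max(r,r')}$, we obtain a bounded function $a$ on $[0,1]$ with $\int a=0$ and $\|a\|_2^2<\frac k2\|a\|_r\|a\|_{r'}$. Put
\[
b=\frac{\|a\|_2^2}{\|a\|_{r'}^{r'}}\,|a|^{r'-1}\operatorname{sgn}a,\qquad h=\frac{b-a}{r'-1},\qquad g(s,\lambda)=\lambda a(s)+(1+\lambda h(s))^{r'-1}.
\]
Then $\int ah=0$ and $\|b\|_r<\frac k2\|a\|_r$, and $\partial_\lambda g\to b$ uniformly as $\lambda\to0$. Choose $\delta>0$ with $\delta\|h\|_\infty<1$ such that $\sup_{0\le\lambda\le\delta}|\partial_\lambda g(\cdot,\lambda)|$ has $L_r$-norm at most $\frac k2\|a\|_r$. Write $(a\otimes\xi)(s,t)=a(s)\xi(t)$ and define
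\[
U=\{\delta a\otimes\xi:\xi\in D\},\qquad f(\delta a\otimes\xi)(s,t)=g(s,\delta\,T\xi(t)).
\]
The map $f:U\to Y$ is $k$-Lipschitz. The function $f(\delta a\otimes\xi)-\delta a\otimes T\xi$ is positive, and its $(r-1)$-th power $1+\delta h\otimes T\xi$ annihilates $a\otimes L_r$. Hence the unique point of $U$ nearest to $f(\delta a\otimes\xi)$ is $\delta a\otimes T\xi$. Take $X_1=X_2=U$, $F_1(x_2)=\{f(x_2)\}$, $F_2(x_1)=\{f(x_1)\}$ and zero payoffs. A best approximate solution would give a fixed point of $T^2$.
\end{example}

\section{Preliminaries}\label{s3}

\subsection{Basic Notations and Definitions}

The measure $\chi$ does not change on passing to the closed convex hull. A decreasing sequence of non-empty closed sets with $\chi\to0$ has non-empty compact intersection \cite{banas}. For standard Banach space theory we refer to \cite{fabian}.

Let $(Y,p)$ be separable and reflexive, and fix a free ultrafilter $\mathcal U$ on $\mathbb N=\{1,2,\dots\}$. The ultrapower $\widetilde Y$ consists of the bounded sequences $\bx=(x_n)$, normed by $p(\bx)=\lim_{\mathcal U}p(x_n)$, modulo those of norm zero. Other continuous semi-norms extend to $\widetilde Y$ in the same way. Identifying $Y$ with the constant sequences, we have $\widetilde Y=Y\oplus W$, where $W$ consists of the sequences with weak $\mathcal U$-limit $0$. Put
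\[
|\bx|=\min_{z\in Y}p(z+\bx).
\]
The minimum exists by reflexivity. For $\bw\in W$ and $z\in Y$ we have $p(z)\le p(z+\bw)$, and hence $p(\bw)/2\le|\bw|\le p(\bw)$.

\begin{lemma}\label{ultra}
\begin{itemize}
\item[(i)] If $B\subseteq Y$ is non-empty and bounded, then $\chi(B)$ is the maximum of $|\bx|$ over all sequences in $B$.
\item[(ii)] Let finitely many bounded sequences and sets $N_1,N_2,\ldots\in\mathcal U$ be given. There are increasing indices $n_m\in N_m$ along which each given sequence $\bx$ converges weakly to its weak $\mathcal U$-limit, and $\chi(\{x_{n_m}:m\in S\})=|\bx|$ for every infinite $S\subseteq\mathbb N$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) In a finite cover of $B$ by balls, one ball contains $x_n$ for $\mathcal U$-almost all $n$. So $|\bx|\le\chi(B)$. For equality, take $(c_m)$ dense in $Y$ and choose $x_n\in B$ with $p(x_n-c_m)\ge\chi(B)-1/n$ for all $m\le n$.

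(ii) Since $Y$ and $Y^*$ are separable, a diagonal choice gives the weak convergence and also $p(x_{n_m}-c)\to p(\bx-c)$ for every $c\in Y$. The latter gives the value of $\chi$.
\end{proof}

\subsection{Results related to Superreflexive Spaces}

A Banach space is superreflexive if it has an equivalent uniformly convex norm. This property passes to the dual. We use the following known facts.

\begin{theorem}\label{known}
\begin{itemize}
\item[(i)] \cite{heinrich} $Y$ is superreflexive if and only if $\widetilde Y$ is reflexive.
\item[(ii)] \cite{james64} For every $\eta>0$, a non-reflexive Banach space contains unit vectors $a,b$ with $\|a+b\|,\|a-b\|\ge2-\eta$.
\item[(iii)] \cite{pisier} A superreflexive space has an equivalent norm $N$ such that, for some $q\ge2$ and $c>0$,
\[
N\big(\tfrac{f+g}2\big)^q+cN(f-g)^q\le\tfrac12\big(N(f)^q+N(g)^q\big)\quad\text{for all }f,g.
\]
\item[(iv)] \cite{james72} For a superreflexive space there are $s>1$ and $C$ such that every normalized basic sequence $(g_j)$ with basis constant at most $2$ satisfies $\|\sum t_jg_j\|\le C(\sum|t_j|^s)^{1/s}$.
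\end{itemize}
\end{theorem}

\section{Main results}

\begin{theorem}\label{main}
Let $Y$ be a separable Banach space.
\begin{itemize}
\item[(a)] If $Y$ is not reflexive, then no equivalent norm has $\BA{0}$.
\item[(b)] If $Y$ is reflexive, then for every $k<1/2$ some equivalent norm has $\BA{k}$.
\item[(c)] There is an equivalent norm having $\BA{k}$ for some $k>1/2$ if and only if $Y$ is superreflexive.
\end{itemize}
\end{theorem}

Part (a) is immediate from James's theorem on norm attaining functionals. For any equivalent norm it provides a closed hyperplane $U$ and a point $y$ with $Pr_U(y)=\emptyset$, and we take $X_i=U$ and $F_i\equiv\{y\}$. In Sections \ref{s41}--\ref{s43}, the space $Y$ is separable and reflexive.

\subsection{A Criterion for the Existence of Best Approximate Solutions}\label{s41}

Let $z\in Y$ and $\bw,\bu\in W$. We call $(z,\bw,\bu)$ a \emph{nearest triple} if, for some $\delta\ge0$,
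\begin{equation}\label{triple}
p(z+\bw+t\bu)\ge p(z+\bw)+\delta t\qquad(0\le t\le1).
\end{equation}
The triple is \emph{strict} if one can take $\delta>0$. In that case $\bu\neq0$.

\begin{lemma}\label{suff}
Suppose that $|\bu|\le L|\bu+\bw|$ for every nearest triple. Then $\chi(Pr_U(B))\le L\chi(B)$ for every non-empty closed convex $U$ and every bounded $B$, and $p$ has $\BA{k}$ whenever $kL<1$.
\end{lemma}

\begin{proof}
By reflexivity $Pr_U$ has non-empty values, and $Pr_U(B)$ is bounded. By Lemma \ref{ultra}(i), choose $y_n\in B$ and $x_n\in Pr_U(y_n)$ with $|(x_n)|=\chi(Pr_U(B))$. Write $(x_n)=x+\bu$ and $(y_n)=y+\bv$ with $\bu,\bv\in W$. Since $U$ is weakly closed, $x\in U$. Comparing $x_n$ with $(1-t)x_n+tx\in U$ shows that $(y-x,\bv-\bu,\bu)$ is a nearest triple. Thus $\chi(Pr_U(B))=|\bu|\le L|\bv|\le L\chi(B)$.

For a $k$-set-contractive game we now use Darbo's iteration. Put
\[
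B^0=\prod_i\cco\pi_iM(X),\qquad A^n=\prod_i\cco\pi_iPr(B^n),\qquad B^{n+1}=\prod_i\cco\pi_iM(A^n).
\]
Both sequences decrease, and $\chi(A^n)\le L\chi(B^n)$ and $\chi(B^{n+1})\le k\chi(A^n)$. Since $kL<1$, the sets $A=\bigcap A^n\subseteq X$ and $B=\bigcap B^n$ are products of non-empty compact convex sets. The map $(x,y)\mapsto Pr(y)\times M(x)$ sends $A\times B$ into itself, has closed graph, and has non-empty convex values. The Kakutani--Fan--Glicksberg theorem gives a fixed point, and hence a best approximate solution.
\end{proof}

The next lemma is a converse. The idea of pushing points along a closed ray goes back to Klee \cite{klee}, and its use in a product space to Connell \cite{connell}.

\begin{lemma}\label{nec}
Let $(z,\bw,\bu)$ be a strict nearest triple and $k=|\bu+\bw|/|\bu|$. Then some $k$-set-contractive three-player game, with a common bounded strategy set, has no best approximate solution.
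\end{lemma}

\begin{proof}
Write $z+\bw=(z_n)$ and $\bu=(u_n)$. By Lemma \ref{ultra}(ii) and \eqref{triple}, we may pass to a subsequence and relabel so that the following hold: $u_n\to0$ weakly; all subsequences of $(u_n)$ and of $(z_n+u_n)$ have measure of noncompactness $|\bu|$ and $|\bu+\bw|$ respectively; and $z_n'=z_n+u_n/n$ satisfies $p(z_n')\ge p(z_n)+\delta/(2n)$.

Let $j_n$ be a norm one functional with $j_n(z'_n)=p(z'_n)$. Then $j_n(u_n)\ge\delta/2$. We may assume that $(j_n)$ converges weakly. Since $(u_n)$ is weakly null, a further subsequence satisfies $|j_n(u_m)|\le\delta/4$ for all $n\ne m$. Relabel again, and put
\[
U=\cco\{u_n:n\ge1\},\qquad y_n=z'_n+u_n.
\]
If $x=\sum t_mu_m$ is a convex combination, then
\[
j_n(u_n-x)\ge\frac\delta4(1-t_n)\ge\frac{\delta}{4\operatorname{diam}U}\,p(u_n-x).
\]
By continuity, $j_n(u_n-x)>0$ for every $x\in U\setminus\{u_n\}$. For such $x$ we get $p(y_n-x)\ge j_n(y_n-x)>p(y_n-u_n)$. Hence $Pr_U(y_n)=\{u_n\}$.

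The points $u_n$ are $\delta/4$-separated. With $\delta_n=\min\{1/n,\delta/16\}$, the function
\[
\tau(x)=\sum_nn\max\{0,1-p(x-u_n)/\delta_n\}
\]
is therefore continuous, and $\tau(u_n)=n$. For $i=1,2,3$, define a continuous path $g_i:[0,\infty)\to Y$ as follows. On $[n-1,n]$ it moves linearly from $y_{n+1}$ to $y_{n+2}$ during the $i$-th third of the interval, and it rests during the other two thirds. For every $t$, at least two of the three points $g_i(t)$ are of the form $y_m$ with $m>t$. Consider the game
\[
X_i=U,\qquad F_i(x_{-i})=\Big\{g_i\big(\max_{l\ne i}\tau(x_l)\big)\Big\},\qquad\varphi_i=0.
\]

Let $A\subseteq U^3$. If $\tau$ is bounded on each $\pi_lA$, then $M(A)$ is relatively compact. Otherwise some $\pi_lA$ contains points within $1/m$ of $u_m$ for infinitely many $m$. Then $\chi(A)\ge|\bu|$, whereas $\chi(M(A))\le\chi(\{y_n\})=|\bu+\bw|$. So the game is $k$-set-contractive.

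Suppose that $x$ is a best approximate solution, and let $t=\tau(x_l)$ be the largest of the three numbers $\tau(x_i)$. Both players $i\ne l$ respond with $g_i(t)$. For one of them this is a point $y_m$ with $m>t$. Then $x_i=u_m$ and $\tau(x_i)=m>t$, a contradiction.
\end{proof}

\begin{proof}[Proof of the necessity in Theorem \ref{main}(c)]
By (a) we may assume that $Y$ is reflexive. Suppose that it is not superreflexive, and let $p$ be any equivalent norm. By Theorem \ref{known}(i), the Banach space $(W,|\cdot|)$ is not reflexive. Given $0<\eta<1/2$, Theorem \ref{known}(ii) provides $\mathbf a,\mathbf b\in W$ with $|\mathbf a|=|\mathbf b|=1$ and $|\mathbf a\pm\mathbf b|\ge2-\eta^2$. Put
\[
\bv=(1+3\eta)\mathbf a,\qquad\bw=(1-\eta)\mathbf b+\eta\bv,\qquad\bu=\bv-\bw=(1-\eta)(\bv-\mathbf b).
\]
A functional norming $\mathbf a+\mathbf b$ is at least $1-\eta^2$ at both $\mathbf a$ and $\mathbf b$. Hence $|\bw|\ge(1-\eta^2)(1+3\eta^2)>|\mathbf b|$. As $\bu$ is a positive multiple of $\bw-\mathbf b$, convexity gives $\delta>0$ with $|\bw+t\bu|\ge|\bw|+\delta t$ for $t\ge0$. Choose $z$ with $p(z+\bw)=|\bw|$. Then $(z,\bw,\bu)$ is a strict nearest triple, and
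\[
\frac{|\bu+\bw|}{|\bu|}\le\frac{1+3\eta}{(1-\eta)(2-\eta^2-3\eta)}\longrightarrow\frac12\qquad(\eta\to0).
\]
By Lemma \ref{nec}, $p$ fails $\BA{k}$ for every $k>1/2$.
\end{proof}

\subsection{Existence of Best Approximate Solutions in Reflexive Spaces}\label{s42}

An \emph{interval} will mean a set of integers $E=(m,n]$ with $0\le m<n$. A \emph{scale} on $(Y,\|\cdot\|)$ is a family of semi-norms $\|\cdot\|_E$, indexed by the intervals, such that
\begin{itemize}
\item[(S1)] $\|x\|_E\le\|x\|_{E'}$ for $E\subseteq E'$, and $\|x\|\le\sup_E\|x\|_E\le2\|x\|$;
\item[(S2)] the kernel of each $\|\cdot\|_E$ has finite codimension;
\item[(S3)] $\sup\{\|x\|_E:E\subseteq(m,\infty)\}\to0$ as $m\to\infty$, for each $x\in Y$.
\end{itemize}
We set $\|x\|_\emptyset=0$. By (S2), $\|\bw\|_E=0$ for all $\bw\in W$. Given $0<\eps<1$, put $\theta=1-\eps$ and
\begin{equation}\label{norm}
p_m(x)=\sup\Big\{\sum_{i\ge0}\theta^i\|x\|_{E_i}:\ E_0<E_1<\cdots\text{ intervals in }(m,\infty)\Big\},\qquad p=p_0.
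\end{equation}
Here $E<E'$ means $\max E<\min E'$. Then $p$ is a norm with $\|x\|\le p(x)\le2\|x\|/\eps$, and $p_m(x)$ decreases to $0$ for each $x\in Y$. Nearest triples and $|\cdot|$ now refer to this norm.

Property (M) says that $p(z+\bw)$ depends only on $z$ and $p(\bw)$. The following lemma is an approximate form of it.

\begin{lemma}\label{almostM}
Let $\beta>0$, and suppose that $p_m(\bw)\ge\beta p(\bw)$ for all $m$ and all $\bw\in W$. Then, for $z\in Y$ and $\bv,\bw\in W$, we have $|\bw|\ge\beta p(\bw)$ and
\[
p(z+\bw)\le p(z+\bv)\quad\Longrightarrow\quad\beta\theta\,p(\bw)\le p(\bv).
\]
\end{lemma}

\begin{proof}
Let $\sigma_l$ be the supremum of $\sum_{i<l}\theta^i\|z\|_{E_i}$ over $E_0<\dots<E_{l-1}$, with $\sigma_0=0$. Define
\[
\Phi(t)=\sup_{l\ge0}\,(\sigma_l+\theta^lt),\qquad t\ge0.
\]
This function is convex and continuous, with $\Phi(0)=p(z)$ and $\Phi(t)\ge t$. In any chain $E_0<E_1<\cdots$ we have $E_l\subseteq(l,\infty)$, so $p(z)\le\sigma_l+\theta^lp_l(z)$. Given $t>0$, choose $l$ with $p_l(z)<t$. It follows that $\Phi(t)>\Phi(0)$. By convexity, $\Phi$ is strictly increasing. Both assertions will therefore follow from
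\begin{equation}\label{sandwich}
\Phi(\beta p(\bw))\le p(z+\bw)\le\Phi(p(\bw)/\theta)\qquad(\bw\in W).
\end{equation}

For the first inequality, fix $E_0<\dots<E_{l-1}$. For all large $m$ and all $x\in Y$,
\[
p(x)\ge\sum_{i<l}\theta^i\|x\|_{E_i}+\theta^lp_m(x).
\]
Consequently $p(z+\bw)\ge\sum_{i<l}\theta^i\|z\|_{E_i}+\theta^l(\beta p(\bw)-p_m(z))$. Let $m\to\infty$ and take the supremum.

For the second inequality, fix $m\ge1$ and $w\in Y$. In a given chain, let $E_l$ be the first interval not contained in $(0,m]$. All later intervals lie in $(m,\infty)$, so
\[
\sum_i\theta^i\|z\|_{E_i}\le\sigma_{l+1}+p_m(z),\qquad\sum_i\theta^i\|w\|_{E_i}\le m\|w\|_{(0,m]}+\theta^lp(w).
\]
Thus $p(z+w)\le\Phi(p(w)/\theta)+p_m(z)+m\|w\|_{(0,m]}$. Put $w=w_n$, take the limit along $\mathcal U$, and let $m\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
Embed $Y$ isometrically in $C[0,1]$, which has a monotone Schauder basis. Let $P_G$ be the basis projection onto the coordinates in an interval $G$. Then
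\[
\|x\|_E=\max\{\|P_Gx\|:G\subseteq E\text{ an interval}\}
\]
is a scale. It satisfies $\|x\|_E\le\|x\|_{E\cap(0,m]}+\|x\|_{E\setminus(0,m]}$. At most $m$ intervals of a chain meet $(0,m]$, and deleting empty sets from a chain only increases the weights of the rest. Hence $p(x)\le m\|x\|_{(0,m]}+p_m(x)$, and Lemma \ref{almostM} applies with $\beta=1$. In particular $|\cdot|=p$ on $W$.

For a nearest triple, \eqref{triple} with $t=1$ now gives $\theta|\bw|\le|\bu+\bw|$. Therefore $|\bu|\le(1+1/\theta)|\bu+\bw|$. By Lemma \ref{suff}, $p$ has $\BA{k}$ for all $k<\theta/(1+\theta)$, and this bound tends to $1/2$ as $\eps\to0$.
\end{proof}

Together with Remark \ref{tz}, this gives a version of Theorem \ref{old} which needs neither uniform convexity nor relatively compact ranges. The hypothesis on the game can also be stated in the original norm, with a constant independent of the space.

\begin{corollary}
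Every separable reflexive space $(Y,\|\cdot\|)$ has a norm $p$ with $\|\cdot\|\le p\le4\|\cdot\|$ and the following property. Consider a game with finitely many players, bounded strategy sets and single-valued best responses $M_i=G_i+K_i$. Suppose that each $K_i$ is continuous with relatively compact range and that, for some $k<1/12$,
\[
\|G_i(x_{-i})-G_i(x'_{-i})\|\le k\max_l\|x_l-x'_l\|\qquad(x,x'\in X,\ i\in I).
\]
Then the game has a best approximate solution with respect to $p$.
\end{corollary}

\begin{proof}
Take $\theta=1/2$ in the preceding proof. Each $G_i$ is $4k$-Lipschitz for $p$. Let $(x^n)$ be a sequence in $A\subseteq X$, with weak $\mathcal U$-limit $x\in X$. Since $|\cdot|=p$ on $W$,
\[
\lim_{\mathcal U}p\big(G_i(x^n_{-i})-G_i(x_{-i})\big)\le4k\max_l\lim_{\mathcal U}p(x^n_l-x_l)\le4k\chi(A).
\]
By Lemma \ref{ultra}(i), the game is $4k$-set-contractive, and $4k<1/3=\theta/(1+\theta)$.
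\end{proof}

\subsection{Existence of Best Approximate Solutions in Superreflexive Spaces}\label{s43}

The constant $1+1/\theta$ exceeds $2$ by about $\eps$. It came from the triangle inequality. We shall show that, for a suitable scale on a superreflexive space, that inequality can be improved by an arbitrarily large multiple of $\eps$.

Let $Y$ be superreflexive, with uniformly convex norm $\|\cdot\|$. We assume $\dim Y=\infty$, since otherwise $W=0$ and Lemma \ref{suff} applies trivially.

\begin{lemma}\label{scale}
There are constants $C\ge1$ and $1<s\le q<\infty$, and a function $\rho$ with $\rho(\eta)\to0$ as $\eta\to0$, such that for every $\eps>0$ some scale on $Y$ has the following properties.
\begin{itemize}
\item[(T1)] If $E$ is partitioned into intervals $E_j$, then
\[
C^{-1}\Big(\sum_j\|x\|_{E_j}^q\Big)^{1/q}\le\|x\|_E\le C\Big(\sum_j\|x\|_{E_j}^s\Big)^{1/s}.
\]
\item[(T2)] $\|x\|_E\le\|x\|_{E\setminus\{\min E\}}+\eps\|x\|$.
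\item[(T3)] If $\|x\|_E=\|y\|_E=1$ and $\|x+y\|_E\ge2-\eta$, then $\|x-y\|_E\le\rho(\eta)$.
\end{itemize}
\end{lemma}

\begin{proof}
Take a Markushevich basis $(e_j,e_j^*)$ of $Y$. Thus the system is biorthogonal, the span of the $e_j$ is dense in $Y$ and, by reflexivity, the span of the $e_j^*$ is dense in $Y^*$. Put
\[
V_n=\operatorname{span}\{e_j:j\le n\},\qquad Z(m,n)=\operatorname{span}\{e_j^*:m<j\le n\}.
\]
Let $N$ be a norm on $Y^*$ as in Theorem \ref{known}(iii). Let $R_nf$ be the functional of least $N$-norm which agrees with $f$ on $V_n$, and put $R_\infty f=f$. For $m<n\le\infty$, the midpoint of $R_mf$ and $R_nf$ agrees with $f$ on $V_m$. Hence
\begin{equation}\label{mart}
2cN(R_nf-R_mf)^q\le N(R_nf)^q-N(R_mf)^q.
\end{equation}
For finite $n$, the map $R_n$ is homogeneous, is continuous by uniform convexity, and depends only on $f|_{V_n}$. So it maps bounded sets to relatively compact sets. We can therefore choose $0=n_0<n_1<\cdots$ such that
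\begin{itemize}
\item[($\alpha$)] for each $f\in Y^*$ there is $S_lf\in Z(0,n_{l+1})$ which agrees with $f$ on $V_{n_l}$ and satisfies $N(S_lf-R_{n_l}f)\le2^{-l}N(f)$;
\item[($\beta$)] $\|f\|\le2\|f|_{V_{n_{l+1}}}\|$ for each $f\in Z(0,n_l)$.
\end{itemize}
For ($\alpha$), approximate $R_{n_l}f$ by a finite combination of the $e_j^*$, uniformly for $N(f)\le1$, and then correct its first $n_l$ coefficients. Now define
\[
[x]_{(a,b]}=\sup\{f(x):f\in Z(n_a,n_{b+1}),\ \|f\|\le1\}.
\]
These are quotient semi-norms of $Y$. They form a scale with $\sup_E[x]_E=\|x\|$; condition (S3) holds because $[x]_{(a,b]}\le\operatorname{dist}(x,V_{n_a})$.

We check (T1) for this scale. Let $E=(l_0,l_m]$ and $E_j=(l_{j-1},l_j]$ for $1\le j\le m$, and write $Z_E$ and $Z_{E_j}$ for the corresponding spaces of functionals. Given $f\in Z_E$, put $f_0=0=R_{n_{l_0}}f$, $f_j=S_{l_j}f$ for $0<j<m$, and $f_m=f$. Then $f_j-f_{j-1}\in Z_{E_j}$. By ($\alpha$) and by summing \eqref{mart},
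\[
\Big(\sum_j\|f_j-f_{j-1}\|^q\Big)^{1/q}\le C\|f\|
\]
with $C$ depending only on $Y$. H\"older's inequality gives the upper estimate.

For the lower estimate, take norm one functionals $g_j\in Z_{E_j}$ with $g_j(x)=[x]_{E_j}$. The functionals $g_1,\dots,g_j$ lie in $Z(0,n_{l_j+1})$, while $g_{j+3},g_{j+4},\dots$ vanish on $V_{n_{l_j+2}}$. By ($\beta$), the $g_j$ in each residue class modulo $3$ have basis constant at most $2$. Theorem \ref{known}(iv) in $Y^*$ thus gives an upper $\ell_s$-estimate for $\sum t_jg_j\in Z_E$, for some $s>1$. The lower estimate follows by duality. Weakening the exponents, we may assume $s\le2\le q$.

Finally, choose an integer $J\ge\eps^{-2}$ and put
\[
E^{(j)}=\{l\ge1:(l-1)J+j\in E\},\qquad\|x\|_E=\Big(\frac1J\sum_{j=1}^J[x]_{E^{(j)}}^2\Big)^{1/2}.
\]
Each $E^{(j)}$ is an interval or is empty, and we again have a scale. As $s\le2\le q$, Minkowski's inequality preserves (T1) with the same constants. Removing the first point of $E$ changes only one $E^{(j)}$, which gives (T2). Modulo its kernel, $(Y,\|\cdot\|_E)$ is isometric to a subspace of a quotient of the uniformly convex space $\ell_2(Y)$. This gives (T3) with $\rho$ independent of $E$ and $\eps$.
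\end{proof}

\begin{lemma}\label{square}
For $0<\eps<1$, let $p$ be the norm \eqref{norm} built from the scale of Lemma \ref{scale} with the same $\eps$.
\begin{itemize}
\item[(i)] There is $C_2$, independent of $\eps$, such that $p_m(\bw)\ge(1-C_2\eps)p(\bw)$ for all $m$ and all $\bw\in W$.
\item[(ii)] Let $H>0$. If $\eps$ is sufficiently small, there are no $x,y\in Y$ with $p(x)=p(y)=1$ and $p(x+y),p(x-y)>2-H\eps$.
\end{itemize}
\end{lemma}

\begin{proof}
It is convenient to normalize so that $p(x)=1/\eps$. Then
\[
\mu_x((m,n])=p_m(x)-p_n(x)
\]
defines a measure on $\mathbb N$. By (T2), each point has mass at most $\eps\|x\|\le1$. For $E=(m,n]$, put
\begin{equation}\label{slack}
d_x(E)=p_m(x)-\theta p_n(x)-\|x\|_E=\mu_x(E)+\eps p_n(x)-\|x\|_E.
\end{equation}
By \eqref{norm}, $d_x(E)\ge0$. In particular,
\begin{equation}\label{mass}
\|x\|_E\le\mu_x(E)+1.
\end{equation}
Cut $E$ into at most $\mu_x(E)+1$ intervals of mass at most $2$. By (T1) and \eqref{mass},
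\[
\|x\|_E\le3C(\mu_x(E)+1)^{1/s}\le\tfrac12\mu_x(E)+C_1,
\]
where $C_1$ depends only on $C$ and $s$. Hence
\begin{equation}\label{short}
\mu_x(E)\le2d_x(E)+2C_1.
\end{equation}
By (S1), to compute $p$ it suffices to use chains which partition $\mathbb N$. For such a chain, \eqref{slack} telescopes to
\begin{equation}\label{tele}
p(x)-\sum_i\theta^i\|x\|_{E_i}=\sum_i\theta^id_x(E_i).
\end{equation}

(i) We may assume that $p(w_n)=1/\eps$ for all $n$. Let $x=w_n$. By \eqref{tele}, there is a partition with $d_x(E_0)\le1/2$. Since $d_x(E_0)\ge(1-\theta)p(x)-\|x\|_{E_0}$, we have $\|x\|_{E_0}\ge1/2$. For $\mathcal U$-almost all $n$ we have $\|w_n\|_{(0,m]}<1/2$, and so $E_0\supseteq(0,m]$. Then \eqref{short} gives $p(w_n)-p_m(w_n)\le1+2C_1$. Take $C_2=1+2C_1$.

(ii) Put $D=4H+4C_1$ and $\nu(t)=(2C(t+1))^q$. Choose, in this order, $\eta\in(0,1/4]$, a number $T$ and an integer $K$ with
\begin{equation}\label{const}
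C(\nu(D)+2)(D+1)\rho(2\eta)<\frac12,\qquad T>4D+\frac{20HD}\eta,\qquad K>\nu(T)+\frac{2H}\eta.
\end{equation}
None of these depends on $\eps$. Let $\eps$ be so small that $\eps T\le1/4$ and $\theta^K\ge1/2$.

Suppose that $p(x)=p(y)=1/\eps$ and $p(x\pm y)>2/\eps-H$. For each sign choose a partition $(E_i^\pm)$ of $\mathbb N$ with $\sum_i\theta^i\|x\pm y\|_{E_i^\pm}>2/\eps-H$. The \emph{defect} of a piece $E=E_i^\pm$ is
\[
d_i^\pm=d_x(E)+d_y(E)+\big(\|x\|_E+\|y\|_E-\|x\pm y\|_E\big).
\]
Its three terms are non-negative, and $\sum_i\theta^id_i^\pm<H$ by \eqref{tele}. A piece is \emph{good} if its defect is at most $\eta$, and \emph{bad} otherwise. Put $\mu=\mu_x+\mu_y$. The \emph{shadow} of a piece $(m,n]$ is the real segment $[\mu((0,m]),\mu((0,n])]$. A piece is \emph{early} if its shadow lies in $[0,T]$.

\emph{Step 1: counting the pieces.} An early piece $E=(m,n]$ satisfies $\eps p_n(x),\eps p_n(y)\ge1-\eps T\ge3/4$. If it is also good, then \eqref{slack} gives
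\begin{equation}\label{half}
\|x\|_E\ge1/2,\qquad\|y\|_E\ge1/2.
\end{equation}
By \eqref{mass} and the lower estimate in (T1), an interval $G$ therefore contains at most $\nu(\mu(G))$ early good pieces of either partition.

Next, $\sum_{i\le K}d_i^\pm<2H$. So at most $2H/\eta$ of the pieces $E_0^\pm,\dots,E_K^\pm$ are bad, and by \eqref{short} all of these $K+1$ pieces have $\mu$-mass at most $D$. If $E_K^\pm$ were early, we would get $K+1\le\nu(T)+2H/\eta$, contrary to \eqref{const}. Thus, for each sign, the shadows of the pieces with $i\le K$ cover $[0,T]$, and the shadows of all later pieces lie in $(T,\infty)$.

\emph{Step 2: a region where both partitions are good.} At most $4H/\eta$ bad pieces have shadows meeting $[0,T]$, and each of these shadows has length at most $D$. By the choice of $T$, there is a segment $[t-2D,t+2D]\subseteq[0,T]$ which meets none of them. Let $G$ be a piece of the minus partition whose shadow contains $t$. The shadow of $G$, and the shadow of any piece of the plus partition which meets $G$, lie in this segment. So all these pieces are early and good. By Step 1, at most $\nu(D)+2$ pieces of the plus partition meet $G$.

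\emph{Step 3: the contradiction.} Let $E$ be one of these pieces. The numbers $a=\|x\|_E$ and $b=\|y\|_E$ lie in $[1/2,D+1]$, and
\[
a+b-\eta\le\|x+y\|_E\le a+b-\min\{a,b\}\Big(2-\Big\|\frac xa+\frac yb\Big\|_E\Big).
\]
By (T3), $\|x-\lambda y\|_E\le(D+1)\rho(2\eta)$ with $\lambda=a/b>0$. In the same way, $\|x+\lambda'y\|_G\le(D+1)\rho(2\eta)$ for some $\lambda'>0$. Now $x$ is a convex combination of $x-\lambda y$ and $x+\lambda'y$. Hence $\|x\|_{E\cap G}\le(D+1)\rho(2\eta)$ by (S1). The sets $E\cap G$ partition $G$, so (T1) and \eqref{const} give $\|x\|_G<1/2$. This contradicts \eqref{half}.
\end{proof}

\begin{proof}[Proof of the sufficiency in Theorem \ref{main}(c)]
Take the norm of Lemma \ref{square} with $\eps$ small, and put $\beta=1-C_2\eps$. Let $(z,\bw,\bu)$ be a nearest triple and $\bv=\bu+\bw$. Lemma \ref{almostM}, applied to \eqref{triple} with $t=1$ and $t=1/2$, gives
\[
\beta\theta\,p(\bw)\le p(\bv),\qquad2\beta\theta\,p(\bw)\le p(\bv+\bw).
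\]
Suppose that $|\bu|>(2-\eps)|\bv|$. Then $\bv\ne0$, since otherwise $\bw=\bu=0$. By homogeneity assume $p(\bv)=1$. We have
\[
p(\bv-\bw)\ge|\bu|>(2-\eps)\beta,\qquad\text{so that}\qquad(2-\eps)\beta-1\le p(\bw)\le\frac1{\beta\theta}.
\]
Hence $p(\bw)=1+O(\eps)$ and $p(\bv\pm\bw)\ge2-O(\eps)$, with constants depending only on $C_2$. So $\bw'=\bw/p(\bw)$ satisfies $p(\bv\pm\bw')>2-H\eps$, where $H$ depends only on $C_2$. Representing $\bv$ and $\bw'$ by sequences of unit vectors, we contradict Lemma \ref{square}(ii) once $\eps$ is small enough.

For such an $\eps$, Lemma \ref{suff} applies with $L=2-\eps$. Thus $p$ has $\BA{k}$ for all $k<1/(2-\eps)$. This completes the proof of Theorem \ref{main}.
\end{proof}

\begin{remark}\label{own}\leavevmode
\begin{itemize}
\item[(i)] The proof of Lemma \ref{suff} is unchanged if the players use different spaces with a common bound $L$, or if $M_i$ also depends on $x_i$.
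\item[(ii)] For reflexive spaces which are not superreflexive, Theorem \ref{main} does not decide the single value $k=1/2$.
\end{itemize}
\end{remark}

\subsection{Prescribed Norms and Non-separable Spaces}\label{s44}

A norm has the Kadec--Klee property if weakly convergent sequences on its unit sphere, with limit on the sphere, converge in norm. In a separable reflexive space this means that $p(z+\bw)>p(z)$ for all $z\in Y$ and $\bw\in W\setminus\{0\}$. Uniformly convex norms have this property.

\begin{theorem}\label{given}
Let $(Y,p)$ be an infinite dimensional separable reflexive space with the Kadec--Klee property. Let $\kappa$ be the infimum of $|\bu+\bw|/|\bu|$ over all nearest triples with $\bu\ne0$.
\begin{itemize}
\item[(a)] Property $\BA{k}$ holds for $k<\kappa$ and fails for $k>\kappa$.
\item[(b)] We have $\kappa\le1$, with equality if and only if $(W,p)$ is a Hilbert space and $p$ has property \textup{(M)}.
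\item[(c)] For $\ell_r$, $1<r<\infty$, with its usual norm, $\kappa=1/C_r$, where
\[
C_r=\max_{0\le t\le1}\big(t^{r-1}+(1-t)^{r-1}\big)^{1/r}\big(t^{r'-1}+(1-t)^{r'-1}\big)^{1/r'}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
(a) The first assertion is Lemma \ref{suff}. The strict triples $(0,0,\bu)$ have ratio $1$, which accounts for all triples with $\bw=0$ and shows that $\kappa\le1$. Consider a nearest triple with $\bw\ne0$. Some functional $j$ on $\widetilde Y$ which norms $z+\bw$ satisfies $j(\bu)\ge0$. Every functional norming $z+\bw$ also satisfies
\begin{equation}\label{kk}
j(\bw)\ge p(z+\bw)-p(z)>0.
\end{equation}
So $(z,\bw,\bu+\eta\bw)$ is strict for every $\eta>0$. Apply Lemma \ref{nec} and let $\eta\to0$.

(b) Under (M), we have $2p(\bw)\le p(z+\bw)+p(z-\bw)=2p(z+\bw)$, so $|\cdot|=p$ on $W$. By convexity and the Kadec--Klee property, $p(z+\bw)$ is then a strictly increasing function of $p(\bw)$. If $W$ is also a Hilbert space, \eqref{triple} gives $\langle\bw,\bu\rangle\ge0$, and hence $\kappa=1$.

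Conversely, let $\kappa=1$. If $p(z+\bw)\le p(z+\bw+t\bu)$ for all real $t$, then $(z,\bw,t\bu)$ is a nearest triple for every $t$, and so
\begin{equation}\label{orth}
|\bu|\le|\bu+t\bw|\quad\text{for all real }t.
\end{equation}
Choosing $z$ with $p(z+\bw)=|\bw|$, we see that Birkhoff orthogonality in $(W,|\cdot|)$ is symmetric. In dimension at least three this characterizes inner product spaces \cite{james47}.

Now let $z$ be arbitrary, let $\bw\neq0$, and let $j$ norm $z+\bw$. Every $\bu\in W\cap\ker j$ satisfies \eqref{orth}. Together with \eqref{kk}, this shows that $W\cap\ker j=\bw^\perp$. Hence, along any circle $\bw(t)$ centred at $0$, the Lipschitz function $p(z+\bw(t))$ has derivative zero wherever it is differentiable. So $p(z+\bw)$ depends only on $z$ and $|\bw|$. As before, $|\cdot|=p$ on $W$, and (b) follows.

(c) On every probability space, $\|\xi-\mathbb E\xi\|_r\le C_r\|\xi\|_r$, and equality is attained by a non-zero $\xi$ on a two-point space. This is due to Franchetti \cite{franchetti} and M\'ori; see \cite[Section 1]{ss}.

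In $\ell_r$ we have $p(z+\bw)^r=p(z)^r+p(\bw)^r$, and $\widetilde Y$ is an $L_r$-space \cite{heinrich}. Take a nearest triple with $p(\bw)=1$, put $\bv=\bu+\bw$, and let $j$ norm $\bw$. Then $j(\bv)\ge1$, so $\bu$ lies on the segment from $\bv$ to $\bv-j(\bv)\bw$. Apply the inequality above to $\xi=\bv/\bw$ on the support of $\bw$, with probability density $|\bw(\omega)|^r$. Here $\mathbb E\xi=j(\bv)$, and $\bv$ is unchanged off that support. We obtain $p(\bv-j(\bv)\bw)\le C_rp(\bv)$. Thus $\kappa\ge1/C_r$.

For the reverse inequality, note that $W$ contains $\ell_r^2$, which is isometric to $L_r$ of any two-point probability space. For an extremal $\xi$, take $z=0$, $\bw=\mathbb E\xi$ and $\bu=\xi-\mathbb E\xi$.
\end{proof}

Separability is essential in Theorem \ref{main}, even for uniformly convex spaces.

\begin{theorem}
If $\Gamma$ has cardinality at least $\aleph_\omega$, then no equivalent norm on $Y=\ell_2(\Gamma)\oplus_2\ell_3(\Gamma)$ has $\BA{k}$ for any $k>0$.
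\end{theorem}

\begin{proof}
Suppose that $p$ has $\BA{k}$ with $k>0$. Let $(e_\gamma)$ and $(f_\gamma)$ be the unit vectors of the two summands. Fix $z\in Y$ and distinct indices $\gamma_n$, and let $Y_0$ be a separable closed subspace containing $z$ and all $e_{\gamma_n},f_{\gamma_n}$. Computing $\chi$ in $Y_0$ rather than in $Y$ multiplies it by a factor between $1$ and $2$. So $Y_0$ has $\BA{k/2}$. By Lemma \ref{nec}, its strict nearest triples satisfy $p(\bu+\bw)\ge\frac k4p(\bu)$.

Work in the ultrapower of $Y_0$, and put $c=k/(4+k)$. Let $\bv,\bw\in W$ with $p(\bv)<c\,p(\bw)$, and let $j$ norm $z+\bw$. Then $j(\bv)\le j(\bw)$, for otherwise $(z,\bw,\bv-\bw)$ would be a strict triple violating the bound above. Therefore $p(z+\bw)\le p(z+2\bw-\bv)$. Equivalently,
\[
p(\bw'-\bw)<\tfrac c2\,p(\bw)\quad\Longrightarrow\quad p(z+\bw)\le p(z+2\bw').
\]
Divide the segment from $\mathbf e=(e_{\gamma_n})$ to $\mathbf f=(f_{\gamma_n})$ into $m$ equal parts, with division points $\bw_0,\dots,\bw_m$. For some $m$ depending only on $k$ and $p$, the implication applies to each pair $2^l\bw_l$, $2^l\bw_{l+1}$. Hence $p(z+\mathbf e)\le p(z+K\mathbf f)$ with $K=2^m$. Since $(\gamma_n)$ was arbitrary, the set
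\[
S(z)=\{\gamma:p(z+e_\gamma)>p(z+Kf_\gamma)\}
\]
is countable for every $z\in Y$.

Given $n$, take disjoint sets $\Gamma_1,\dots,\Gamma_n\subseteq\Gamma$ of cardinalities $\aleph_1,\dots,\aleph_n$. We can choose $\gamma_i\in\Gamma_i$ with
\[
\gamma_i\notin S\Big(K\sum_{l<i}f_{\gamma_l}+\sum_{l>i}e_{\gamma_l}\Big)\qquad(1\le i\le n).
\]
Indeed, choose them in the order $i=n,\dots,1$. At stage $i$, all possible values of $\gamma_1,\dots,\gamma_{i-1}$ together exclude at most $\aleph_{i-1}$ indices. Replacing $e_{\gamma_i}$ by $Kf_{\gamma_i}$ one at a time now gives $p(\sum e_{\gamma_i})\le Kp(\sum f_{\gamma_i})$. Thus $n^{1/2}=O(n^{1/3})$, which is false.
\end{proof}

\subsection{Existence of Best Approximate Solutions for Quasi-Optimization Problems}\label{s45}

We finish with the one-player case. Part (a) below is a counterpart of \cite[Theorem 4.7]{sv} without relatively compact range, and part (b) is Ky Fan's theorem for set-contractions.

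\begin{theorem}
Let $Y$ be separable and reflexive, and let $k<1/2$. There is an equivalent norm $p$ for which the following hold on every non-empty closed convex set $U\subseteq Y$.
\begin{itemize}
\item[(a)] Let $\varphi:Y\to\mathbb R$ be continuous and quasi-concave. Let $K:U\to2^Y$ be continuous, with non-empty closed convex values and bounded range, and suppose that $\chi(K(A))\le k\chi(A)$ for all bounded $A\subseteq U$. Then there are $x\in U$ and $y\in K(x)$ with
\[
p(y-x)=\inf_{x'\in U}p(y-x')\qquad\text{and}\qquad\varphi(y)=\max_{y'\in K(x)}\varphi(y').
\]
\item[(b)] Let $f:U\to Y$ be continuous with bounded range, and suppose that $\chi(f(A))\le k\chi(A)$ for all bounded $A\subseteq U$. Then some $x\in U$ satisfies $p(f(x)-x)=\inf_{x'\in U}p(f(x)-x')$.
\end{itemize}
If $Y$ is superreflexive, the same is true for some $k>1/2$.
\end{theorem}

\begin{proof}
Take the norm constructed for Theorem \ref{main}(b) or (c). It satisfies the hypothesis of Lemma \ref{suff} with $kL<1$. The values of $K$ are compact, since $\chi(\{x\})=0$. Let $M(x)$ be the set of maximizers of $\varphi$ on $K(x)$. By Berge's maximum theorem and quasi-concavity, $M$ is upper semi-continuous with non-empty compact convex values. Since $M(x)\subseteq K(x)$, Lemma \ref{suff} applies with a single index, as noted in Remark \ref{own}(i). This proves (a). Part (b) is the case $K(x)=\{f(x)\}$.
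\end{proof}

\begin{thebibliography}{99}
\bibitem{alspach} D.E. Alspach, A fixed point free nonexpansive map, \textit{Proc. Amer. Math. Soc.} 82 (1981) 423--424.

\bibitem{asv} D. Aussel, A. Sultana and V. Vetrivel, On the existence of projected solutions of quasi-variational inequalities and generalized Nash equilibrium problems, \textit{J. Optim. Theory Appl.} 170 (2016) 818--837.

\bibitem{banas} J. Bana\'s and K. Goebel, \textit{Measures of Noncompactness in Banach Spaces}, Marcel Dekker, New York, 1980.

\bibitem{bmr} M. Bianchi, E. Miglierina and M. Ramazannejad, On projected solutions for quasi equilibrium problems with non-self constraint map, arXiv:2303.08608 (2023).

\bibitem{bueno} O. Bueno and J. Cotrina, Existence of projected solutions for generalized Nash equilibrium problems, \textit{J. Optim. Theory Appl.} 191 (2021) 344--362.

\bibitem{calderon} C. Calder\'on and J. Cotrina, Remarks on projected solutions for generalized Nash games, arXiv:2307.13171 (2023).

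\bibitem{connell} E.H. Connell, Properties of fixed point spaces, \textit{Proc. Amer. Math. Soc.} 10 (1959) 974--979.

\bibitem{darbo} G. Darbo, Punti uniti in trasformazioni a codominio non compatto, \textit{Rend. Sem. Mat. Univ. Padova} 24 (1955) 84--92.

\bibitem{debreu} G. Debreu, A social equilibrium existence theorem, \textit{Proc. Nat. Acad. Sci.} 38 (1952) 886--893.

\bibitem{dulst} D. van Dulst, Equivalent norms and the fixed point property for nonexpansive mappings, \textit{J. London Math. Soc.} 25 (1982) 139--144.

\bibitem{fabian} M. Fabian, P. Habala, P. H\'ajek, V. Montesinos and V. Zizler, \textit{Banach Space Theory}, Springer, New York, 2011.

\bibitem{fan} K. Fan, Extensions of two fixed point theorems of F.E. Browder, \textit{Math. Z.} 112 (1969) 234--240.

\bibitem{franchetti} C. Franchetti, The norm of the minimal projection onto hyperplanes in $L^p[0,1]$ and the radial constant, \textit{Boll. Un. Mat. Ital. B} (7) 4 (1990) 803--821.

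\bibitem{heinrich} S. Heinrich, Ultraproducts in Banach space theory, \textit{J. Reine Angew. Math.} 313 (1980) 72--104.

\bibitem{james47} R.C. James, Inner products in normed linear spaces, \textit{Bull. Amer. Math. Soc.} 53 (1947) 559--564.

\bibitem{james64} R.C. James, Uniformly non-square Banach spaces, \textit{Ann. of Math.} 80 (1964) 542--550.

\bibitem{james72} R.C. James, Super-reflexive spaces with bases, \textit{Pacific J. Math.} 41 (1972) 409--419.

\bibitem{kalton} N.J. Kalton, $M$-ideals of compact operators, \textit{Illinois J. Math.} 37 (1993) 147--169.

\bibitem{klee} V.L. Klee, Some topological properties of convex sets, \textit{Trans. Amer. Math. Soc.} 78 (1955) 30--45.

\bibitem{lin} T.-C. Lin, A note on a theorem of Ky Fan, \textit{Canad. Math. Bull.} 22 (1979) 513--515.

\bibitem{linyen} T.-C. Lin and C.-L. Yen, Applications of the proximity map to fixed point theorems in Hilbert space, \textit{J. Approx. Theory} 52 (1988) 141--148.

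\bibitem{pisier} G. Pisier, Martingales with values in uniformly convex spaces, \textit{Israel J. Math.} 20 (1975) 326--350.

\bibitem{ss} E. Shargorodsky and T. Sharia, Sharp estimates for conditionally centred moments and for compact operators on $L^p$ spaces, arXiv:2008.06925 (2020).

\bibitem{singh} S.P. Singh and B. Watson, Proximity maps and fixed points, \textit{J. Approx. Theory} 39 (1983) 72--76.

\bibitem{sv} A. Sultana and S. Valecha, Best approximate solution for generalized Nash games and quasi-optimization problems, arXiv:2204.00782 (2022).

\bibitem{tian} G. Tian and J. Zhou, The maximum theorem and the existence of Nash equilibrium of (generalized) games without lower semi-continuities, \textit{J. Math. Anal. Appl.} 166 (1992) 351--364.
\end{thebibliography}
\end{document}
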